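\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof that Multi-Pass Stochastic Gradient Descent \\ Overfits in Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vansover-Hager, Koren and Livni (2025) proved that two or more passes of stochastic gradient descent (SGD) over $n$ examples can incur excess population loss $\Omega(\min\{\eta\sqrt T+1/(\eta T),1\})$ on a convex Lipschitz problem of dimension $O(n)$. Here $\eta$ is the step size and $T\le n^3$ is the number of steps. We give a short proof of this theorem. It uses a piecewise linear loss on which the iterates have a closed form: one block of coordinates counts the examples, a second changes sign at every step, and a third moves in a straight line towards an overfitting point. No sample-dependent oracle or convex interpolation is needed, and the only external result used is Hoeffding's inequality. The proof also gives more. The bound holds for every training set, for all suffix averages at once, and with no upper limit on $T$.
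\end{abstract}

\section{Introduction}

In stochastic convex optimization (SCO), a single pass of stochastic gradient descent (SGD) over $n$ examples, with step size $\eta=1/\sqrt n$, attains the optimal excess population loss $O(1/\sqrt n)$ \citep{ny83}. \citet{vkl25} showed that a second pass can raise this loss to a constant. Their main theorem is a lower bound of $\Omega(\min\{\eta\sqrt T+1/(\eta T),1\})$ for $T=nK$ steps, where $2\le K\le n^2$. It holds in dimension $O(n)$, whatever the subgradient oracle and the order of the examples in each pass.

Their proof, the only one we know of, has several layers. It first allows the oracle to remember past examples. In that model it gives two constructions, one for $K\le34$ and one for $K\ge34$, each with its own schedule of updates to blocks of coordinates. It then removes the oracle's memory by a reduction of \citet{livni24}, which encodes the history in a real number and interpolates a new convex function through all possible trajectories. The final loss is thus specified only indirectly, which leads us to ask:
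\begin{quote}
\emph{Can one write down a loss on which multi-pass SGD overfits, and verify this just by computing its gradients?}
\end{quote}
We show that one can. The loss takes five lines to define, and the trajectory is verified by an induction with three cases.

\subsection{Our contributions}

\begin{itemize}
\item We give a self-contained proof of Theorem~3.1 of \citet{vkl25}. A single construction yields the $\eta\sqrt T$ term for all $K\ge2$. The loss is differentiable wherever SGD queries it, so the oracle has no choices and no reduction is needed.

\item The resulting statement (Theorem~\ref{thm:main}) is stronger. It holds for every training set instead of with probability $\frac12$, it drops the condition $K\le n^2$, and the loss does not depend on the averaging parameter.

\item The same argument covers with-replacement SGD (Theorem~\ref{thm:replacement}).
\end{itemize}

Several ingredients are borrowed. Creating bad empirical minimizers from nearly orthogonal vectors is due to \citet{feldman16}. We use the version of \citet{bl26}, in which examples are elements of $[2n]$, the vectors are indexed by subsets of $[2n]$, and a linear term counts the examples. Decoding a stored sample by a maximum of affine functions with a unique maximizer is due to \citet{ssk24}. The plan of waiting for one pass and then moving is that of \citet{vkl25}. What we add is an oscillation that sustains the motion for any number of steps, and a decoder whose threshold is first crossed exactly when the first pass ends.

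\subsection{Discussion and open questions}

The main obstacle in these lower bounds is to travel a distance $\eta\sqrt T$ in a direction selected by the sample. A gradient step on the largest piece of a maximum tends to lower that piece, and the selection is then lost. Earlier constructions therefore keep switching to new pieces. \citet{ssk24} hand the selected vector along $T$ orthogonal blocks, at a cost of $\Omega(nT)$ dimensions. \citet{livni24}, and \citet{vkl25} for large $K$, build a staircase across the coordinates. In dimension $d$ the staircase is complete after $O(d^3)$ steps, which is the source of the condition $K\le n^2$. In our construction each step jumps across a kink and lands at almost the same height, so a single convex piece stays largest until the end.

\paragraph{Open questions.}
The kink is essential to our argument, so it does not address the smooth case raised by \citet{vkl25}. Also, their upper bound contains a further term $\eta T/n$, which dominates $\eta\sqrt T$ when $K>n$. We do not determine whether that term is necessary.

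\subsection{Additional related work}

\paragraph{Lower bounds for gradient methods.}
For full-batch gradient descent, the $\Omega(\eta\sqrt T)$ population bound was proved in exponential dimension by \citet{akl21}, in polynomial dimension by \citet{ssk24}, and in dimension $O(n+T^{1/3})$ by \citet{livni24}. \citet{bl26} give an explicit construction in dimension $O(n)$ for the same algorithm, with the different rate $\sqrt{\eta T/n^{3/2}}$. At $T=2n$ and $\eta=1/\sqrt n$ that rate is of order $1/\sqrt n$, whereas the bound sought here is a constant. \citet{klms22} prove lower bounds on the empirical loss of one-pass SGD.

\paragraph{Algorithmic stability.}
\citet{bfgt20} showed that on non-smooth losses, changing one example can move the iterates by $\Omega(\eta\sqrt T)$. Our oscillation is a way of producing this instability without a dimension that grows with $T$. The underlying zigzag is folklore: it is how the subgradient method behaves on $|a|$, and how the Perceptron behaves when it alternates between two nearly opposite updates.

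\section{Problem Setup}

\paragraph{Stochastic Convex Optimization (SCO).}
Let $W$ be the Euclidean unit ball of $\R^d$, and let $\mathcal Z$ be a distribution on a finite set $Z$. A loss is a function $f:\R^d\times Z\to\R$ that is convex and Lipschitz in its first argument. Its population loss is $F(w)=\E_{z\sim\mathcal Z}[f(w,z)]$, and $w^\star$ minimizes $F$ over $W$. The training set $S=(z_1,\dots,z_n)$ is drawn from $\mathcal Z^n$. A first-order oracle is any rule that returns a subgradient $O_z(w)\in\partial f(w,z)$. We write $w(j)$ for the $j$th coordinate of $w$, $e_j$ for the $j$th basis vector, $\mathbf 1_A=\sum_{j\in A}e_j$, and $a_+=\max\{a,0\}$.

\paragraph{Multi-pass SGD.}
Given indices $i_1,\dots,i_T\in[n]$, a step size $\eta>0$ and a suffix length $\tau\in[T+1]$, SGD computes
\[
w_0=0,\qquad
w_t=\Pi_W\big[w_{t-1}-\eta\,O_{z_{i_t}}(w_{t-1})\big]\quad(1\le t\le T),\qquad
\widehat w_{T,\tau}=\frac1\tau\sum_{t=T-\tau+1}^{T}w_t ,
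\]
where $\Pi_W$ is the Euclidean projection. In multi-pass SGD, $T=nK$ and the index sequence is a concatenation of $K$ arbitrary permutations of $[n]$.

\paragraph{With-replacement SGD.}
The recursion is the same, but the indices are independent and uniform on $[n]$.

\section{Population Risk Bounds}

\subsection{Lower bound for multi-pass SGD}

\begin{theorem}\label{thm:main}
Let $n\ge24$, $K\ge2$, $T=nK$, $d\ge386n$ and $\eta>0$, and let $\mathcal Z$ be uniform on $Z=[2n]$. There is a convex $4$-Lipschitz loss $f$ on $\R^d$ with the following property. For every training set $S\in Z^n$, every first-order oracle, every sequence of permutations and every $\tau\in[T+1]$, multi-pass SGD satisfies
\begin{equation}\label{eq:main}
F(\widehat w_{T,\tau})-F(w^\star)\ \ge\ \frac1{256}\min\Big\{\eta\sqrt T+\frac1{\eta T},\,1\Big\}.
\end{equation}
\end{theorem}

Taking $d=512n+1$ and $K\le n^2$ gives Theorem~3.1 of \citet{vkl25}. We outline the idea here and give the complete proof in Section~\ref{sec:proofs}.

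\begin{proof}[Proof sketch]
A linear loss gives the term $1/(\eta T)$. For the term $\eta\sqrt T$, assign nearly orthogonal unit vectors $u_A$ to the subsets $A\subseteq Z$, and let $B$ be the set of values in the training set. We split the iterate into three blocks $(x,y,c)$ and rescale so that the step size is $1$.

\paragraph{A bad direction.}
An example $z$ penalizes a large correlation of $y$ with any $u_A$ such that $z\notin A$. No training example penalizes $u_B$, but at least half of the population does. It therefore suffices to move $y$ a distance of order $\sqrt T$ along $u_B$.

\paragraph{Finding it.}
A linear term makes $c$ count the examples seen. Give each set $A$ a score equal to its total count minus $|A|/(2n)$. During the first pass all scores are below $n-1$. When the pass ends, $B$ has the unique highest score, and that score exceeds $n-1$. This triggers one step that writes $-u_B$ into $x$.

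\paragraph{Following it.}
Consider the piece $2|\ip{u_B}{x}|-\eps\ip{u_B}{y}$ at $x=\pm u_B$. A gradient step replaces $x$ by $-x$ and adds $\eps u_B$ to $y$. So $y$ advances by $\eps$, while the value of the piece drops by only $\eps^2$. With $\eps=1/(2\sqrt T)$ the value stays at least $7/4$ throughout the run, and the corresponding pieces for $A\ne B$ never exceed $1/2$. Hence $B$ remains selected, and $y$ travels a distance $\eps(T-n)\ge\sqrt T/4$.
\end{proof}

\subsection{Lower bound for with-replacement SGD}

The argument only requires that no new example appear after the waiting period, so it also applies to independent indices.

\begin{theorem}\label{thm:replacement}
Let $n,d,\eta,\mathcal Z$ be as in Theorem~\ref{thm:main}, and let $T\ge2n$. There is a convex $4$-Lipschitz loss on $\R^d$ such that for every training set, with probability at least $1-ne^{-\lfloor T/2\rfloor/n}$ over the indices, with-replacement SGD satisfies \eqref{eq:main} for every first-order oracle and every $\tau\in[T+1]$.
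\end{theorem}

In particular, the probability is at least $\frac12$ whenever $T\ge2n\log_2n$; compare Theorem~3.2 of \citet{vkl25}.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:replacement}}\label{sec:proofs}

Both theorems follow from one deterministic lemma, in which $N$ is the length of the waiting period. Write $s_t=z_{i_t}$ for the example used in step $t$.

\begin{lemma}\label{lem:main}
Let $n,d,\eta,\mathcal Z$ be as in Theorem~\ref{thm:main}, and let $N\ge n$ and $T\ge2N$ be integers. There is a convex $4$-Lipschitz loss on $\R^d$ such that every run of SGD with $\{s_1,\dots,s_N\}=\{s_1,\dots,s_T\}$ satisfies, for every oracle and every $\tau\in[T+1]$,
\[
F(\widehat w_{T,\tau})-F(0)\ \ge\ \frac1{128}\min\{\eta\sqrt T,1\}.
\]
\end{lemma}

\begin{proof}
By a standard packing argument (Lemma~\ref{lem:packing}), there are unit vectors $u_A\in\R^{192n}$, one for each $A\subseteq Z$, with $|\ip{u_A}{u_{A'}}|\le\frac18$ whenever $A\ne A'$. We may assume $d=386n$: the loss will ignore any further coordinates, and they will stay at zero. Set
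\[
\eps=\frac1{2\sqrt T},\qquad \lambda=\min\Big\{\eta,\frac1{\sqrt T}\Big\},\qquad M=T-N\ge\frac T2 .
\]

\paragraph{The loss.}
For $v=(x,y,c)\in\R^{192n}\times\R^{192n}\times\R^{2n}$ and $A\subseteq Z$, define
\begin{align*}
p_A(v)&=\ip{u_A}{x}-\eps\ip{u_A}{y}+\eps\sum_{j\in A}\Big(c(j)-\frac{\eps}{2n}\Big),\\
q_A(v)&=2|\ip{u_A}{x}|-\eps\ip{u_A}{y},\\
h(v,z)&=-\eps\,c(z)+\max\Big\{\eps^2(N-1),\ \max_{A}p_A(v),\ \max_{A}q_A(v)\Big\},\\
g(v,z)&=\Big(\max_{A\not\ni z}\ip{u_A}{y}-\frac{\eps M}{8}\Big)_+,\\
f(w,z)&=\lambda\,g(w/\lambda,z)+\frac{\lambda^2}{\eta}\,h(w/\lambda,z).
\end{align*}
All these functions are convex. Each $p_A$ has squared gradient norm at most $1+\eps^2+2n\eps^2\le2$, and each $q_A$ is $(2+\eps)$-Lipschitz. So $h$ is Lipschitz with constant $2+2\eps\le3$. Since $g$ is $1$-Lipschitz and $\lambda\le\eta$, the loss $f$ is $4$-Lipschitz.

\paragraph{The trajectory.}
Let $B=\{s_1,\dots,s_N\}$, so that $|B|\le n$, and let $m_t=\sum_{k=1}^te_{s_k}$ count the first $t$ examples. We claim that $w_t=\lambda v_t$, where
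\begin{equation}\label{eq:trajectory}
v_t=(x_t,y_t,c_t)=
\begin{cases}
\big(0,\ 0,\ \eps m_t\big), & 0\le t\le N,\\[3pt]
\big((-1)^{t-N}u_B,\ \ \eps(t-N)u_B,\ \ \eps(m_t-\mathbf 1_B)\big), & N<t\le T.
\end{cases}
\end{equation}
These vectors satisfy $0\le c_t\le\eps m_t$ coordinatewise, and so
\begin{equation}\label{eq:norms}
\|x_t\|\le1,\qquad \|y_t\|\le\eps T,\qquad \|c_t\|_1\le\eps T .
\end{equation}
Hence $\|v_t\|^2\le1+T/2<T$, and every $\lambda v_t$ lies in the interior of $W$.

The claim holds for $t=0$. Suppose it holds for some $t<T$, and let $z=s_{t+1}$, which belongs to $B$ by hypothesis. Every $A\not\ni z$ differs from $B$, so $\ip{u_A}{y_t}\le\eps(t-N)_+/8<\eps M/8$. Thus $g(\cdot,z)$ vanishes in a neighborhood of $v_t$. It now suffices to show that $h(\cdot,z)$ is differentiable at $v_t$ and that
\begin{equation}\label{eq:step}
v_t-\nabla h(v_t,z)=v_{t+1}.
\end{equation}
Indeed, every oracle must then return $(\lambda/\eta)\nabla h(v_t,z)$, and so $w_{t+1}=\Pi_W[\lambda v_{t+1}]=\lambda v_{t+1}$.

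To prove \eqref{eq:step} we find the largest piece in $h$. For $t\le N$ we have
\begin{equation}\label{eq:scores}
q_A(v_t)=0,\qquad p_A(v_t)=\eps^2\sum_{j\in A}\Big(m_t(j)-\frac1{2n}\Big).
\end{equation}
\begin{enumerate}
\item \emph{Case $t<N$.} Here $p_\emptyset(v_t)=0$, and $p_A(v_t)<\eps^2t\le\eps^2(N-1)$ for $A\neq\emptyset$. The constant piece is positive, so it is strictly largest, and
\[
\nabla h(v_t,z)=(0,\ 0,\ -\eps e_z).
\]

\item \emph{Case $t=N$.} The summand in \eqref{eq:scores} is positive for $j\in B$ and negative for $j\notin B$, so $B$ is the unique maximizer of $p_A(v_t)$. Moreover, $p_B(v_t)\ge\eps^2(N-\frac12)>\eps^2(N-1)$. So $p_B$ is strictly largest, and
\[
\nabla h(v_t,z)=(u_B,\ -\eps u_B,\ \eps\mathbf 1_B-\eps e_z).
\]

\item \emph{Case $t>N$.} Now $x_t=\pm u_B$. Since $\eps^2T=\frac14$, the constant piece is at most $\frac14$, and \eqref{eq:norms} gives
\[
q_B(v_t)\ge2-\tfrac14,\qquad
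q_A(v_t)\le\tfrac28+\tfrac14\ \ (A\ne B),\qquad
p_A(v_t)\le1+\tfrac14+\tfrac14\ \ (\text{all }A).
\]
So $q_B$ is strictly largest. It is differentiable at $v_t$ because $\ip{u_B}{x_t}\ne0$, and
\[
\nabla h(v_t,z)=(2x_t,\ -\eps u_B,\ -\eps e_z).
\]
\end{enumerate}
In each case, subtracting the gradient from $v_t$ gives $v_{t+1}$. This proves \eqref{eq:step}, and with it the claim.

\paragraph{The population loss.}
Write $\widehat w_{T,\tau}=\lambda\widehat v$ with $\widehat v=(\widehat x,\widehat y,\widehat c)$. By \eqref{eq:trajectory}, $\widehat y=\eps\kappa u_B$, where $\kappa$ is a suffix average of the sequence $(t-N)_+$, $0\le t\le T$. This sequence is nondecreasing, so $\kappa$ is at least its full average:
\[
\kappa\ \ge\ \frac{M(M+1)}{2(T+1)}\ \ge\ \frac M4 .
\]
For $z\notin B$ we may take $A=B$ in the definition of $g$, which gives $g(\widehat v,z)\ge\eps M/8\ge\sqrt T/32$. At least half of $Z$ lies outside $B$, and $g\ge0=g(0,z)$ everywhere. Therefore
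\[
\E_z\big[g(\widehat v,z)-g(0,z)\big]\ \ge\ \frac{\sqrt T}{64}.
\]
The maximum in $h$ is never below its value $\eps^2(N-1)$ at the origin, so \eqref{eq:norms} gives
\[
\E_z\big[h(\widehat v,z)-h(0,z)\big]\ \ge\ -\frac{\eps\|\widehat c\|_1}{2n}\ \ge\ -\frac1{8n}.
\]
Combining the two bounds and using $\lambda\le\eta$, we obtain
\[
F(\widehat w_{T,\tau})-F(0)\ \ge\ \lambda\Big(\frac{\sqrt T}{64}-\frac1{8n}\Big)\ \ge\ \frac{\lambda\sqrt T}{128}\ =\ \frac1{128}\min\{\eta\sqrt T,1\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\eta\sqrt T\ge1/(\eta T)$. The first pass visits every training example, so Lemma~\ref{lem:main} applies with $N=n$. Since $F(w^\star)\le F(0)$ and $\eta\sqrt T+1/(\eta T)\le2\eta\sqrt T$, we obtain \eqref{eq:main}.

Otherwise, take $f(w,z)=-\beta w(1)$ with $\beta=\frac12\min\{1/(\eta T),1\}$. The iterates are $w_t=\eta\beta t\,e_1$, and they have norm at most $\frac12$. Hence
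\[
F(\widehat w_{T,\tau})-F(e_1)\ \ge\ \frac\beta2\ =\ \frac14\min\Big\{\frac1{\eta T},1\Big\}.
\]
This implies \eqref{eq:main}, because now $\eta\sqrt T+1/(\eta T)\le2/(\eta T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:replacement}]
Let $N=\lfloor T/2\rfloor$. The probability that some element of $[n]$ is missing from $i_1,\dots,i_N$ is at most $n(1-1/n)^N\le ne^{-N/n}$. If none is missing, the preceding proof applies with this value of $N$.
\end{proof}

\paragraph{A remark on indexing.}
\citet{vkl25} initialize $w_0$ but write their first update as producing $w_2$ from $w_1$. If this is read as $w_0=w_1=0$, the averaged iterates lag ours by one step, and the results hold with the same constants. The lag lowers $\kappa$ by at most $1$, so the term $\frac1{8n}$ in the last display of the proof of Lemma~\ref{lem:main} becomes $\frac1{8n}+\frac\eps2$. This is still at most $\sqrt T/128$, since $n\ge24$ and $T\ge48$. The argument for the linear loss is unchanged.

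\appendix

\section{Additional Lemmas}

For completeness we prove the standard packing bound used above.

\begin{lemma}\label{lem:packing}
For $n\ge24$ there are $4^n$ unit vectors in $\R^{192n}$ whose pairwise inner products are at most $\frac18$ in absolute value.
\end{lemma}

\begin{proof}
Hoeffding's inequality \citep{hoeffding63} states that the average of $r$ independent uniform signs exceeds $a>0$ in absolute value with probability at most $2e^{-ra^2/2}$. Let $r=192n$, and choose the vectors one at a time from $\{\pm1/\sqrt r\}^r$. A uniformly random candidate violates the bound against a given earlier vector with probability at most $2e^{-r/128}=2e^{-3n/2}$. There are fewer than $4^n$ earlier vectors, and $4^n\cdot2e^{-3n/2}<2(0.9)^n<1$. So a valid candidate exists at every stage.
\end{proof}

\end{document}
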